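# THE COST OF THE MONTE CARLO INTEGRAL METHOD IN HIGH DIMENSION: A CUBE-ROOT LAW FOR SMOOTH STRONGLY CONCAVE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We count the function evaluations of the Monte Carlo integral method of Chew and Zheng in dimension $n$. The method is run with a fixed sample size, new points in each iteration and unclipped boxes. Consider a strongly concave $C^2$ function with bounded row sums of the second derivatives, and a fixed small relative accuracy. Then the mean value rule and the primal-dual level rule need $\exp(cn^{1/3})$ evaluations for every sample size, and $\exp(n^{1/3+o(1)})$ is attained. Raising the level only to the worst accepted value reduces the cost to $n^{3/2}$ up to logarithms, and no faster rule improves this exponent. With this rule the cost is also polynomial in $n$ and $\log(1/\varepsilon)$ on a class of smooth functions with coordinatewise quadratic bounds, which may have exponentially many local maxima. All bounds hold with high probability.

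**Keywords:** global optimization, integral method, Monte Carlo method, level set method, complexity.

**Mathematics Subject Classification:** 90C26, 90C56, 65C05, 60J20.

## 1 Introduction and historical remarks

Let $D=[-1,1]^n$ and let $f:\mathbb R^n\to\mathbb R$ attain its maximum $\alpha^*$ at $x^*\in D$. We write $[f\ge\alpha]$ for an upper level set, $|\cdot|$ and $|\cdot|_\infty$ for the Euclidean and maximum norms, and $w\circ u$ for the coordinatewise product. The random point $U$ is uniform in $D$.

The integral method of Chew and Zheng [2, 17] replaces a level $\alpha$ by the mean of $f$ over $[f\ge\alpha]$. Phú and Hoffmann [13] interpreted this as a Newton step. Hichert, Hoffmann, Phú and Reinhardt [8] used duality to obtain superlinearly convergent levels.

These results count levels, whereas a computation pays for function values. It samples a box until $t$ points lie above the level, and estimates the next level and the next box from these points. In [8] it is observed that unrestricted acceleration can waste evaluations. The levels are therefore capped by the order statistics with indices $\lfloor t/3\rfloor$ and $\lfloor4t/5\rfloor$, and the best choice of these bounds is left open. Behind this lies a more basic question: does the Monte Carlo scheme reach the maximum, and at what cost?

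We answer this question in high dimension for the scheme of [8, Section 2.2] with new points in each iteration. For the strongly concave functions of Definition 2, fixed small relative accuracy and the best $t$, the cost is as follows.

| Level rule | Necessary | Sufficient |
|---|---|---|
| mean value or primal-dual | $\exp(cn^{1/3})$ | $\exp(Cn^{1/3}\log^{2/3}n)$ |
| worst accepted value | $n^{3/2}/\log^3n$ | $Cn^{3/2}\log^2n$ |

The second lower bound holds for every faster rule too. So in high dimension the levels should be slowed down: the $r$-th order statistic permits polynomial cost exactly when $r=O(\log n)$. The slowest rule also solves a class of multimodal problems in polynomial time.

We know of no earlier result giving the growth in $n$ of the cost of this scheme with the random boxes it really uses. The convergence theorems of [15, 12] concern implementations with other sampling procedures. The linear iteration bound of Zabinsky and Smith [16] presupposes exact samples from the level sets, and the guarantees of [7] concern a sampler built from classifiers. Our lower bounds are specific to the box scheme. On smooth strongly concave functions some evolution strategies have cost linear in $n$ [10].

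Several ideas come from elsewhere. Our limit flow is an analogue for boxes of the natural gradient flows of [11]; see [9] for a recent discrete-time analysis with infinite samples. The harmful effect of small samples is known as genetic drift [5, 14]. For sums of independent variables, the tilting of marginals under conditioning is classical [4]. We derive it for nonseparable functions by integration by parts, in the manner of Stein and Malliavin. The passage to the flow follows the usual scheme [3].

Section 2 states the results. Section 3 studies a level set inside a fixed box, and Section 4 a single iteration. The lower bounds are proved in Section 5 and the upper bounds in Section 6.

## 2 The Monte Carlo integral method

### 2.1 The algorithm

A box $\prod_i[z_i-w_i,z_i+w_i]$ is described by $\theta=(z,w)$, with $\theta_i=(z_i,w_i)$. For $\theta\in\mathbb R^{2n}$ put

$$M(\theta)=\mathbb E f(z+w\circ U),\qquad \nabla_iM(\theta)=\mathbb E\big[(1,U_i)\,\partial_if(z+w\circ U)\big].$$

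Thus $M$ is the mean of $f$ over the box and $\nabla_iM$ is its gradient with respect to $\theta_i$.

**Algorithm 1.**

**Initialization:** Choose $t\ge2$. Let $\theta^0$ describe $D$, and choose $\alpha_0\le M(\theta^0)$.

**Iteration $k$:**

1. Evaluate $f$ at independent uniform points of the box $\theta^k$ until $t$ of them lie in $[f\ge\alpha_k]$. These points are *accepted*. Let $y_1\le\dots\le y_t$ be their values and $\bar y$ their mean value.
2. Let $x_{\min},x_{\max}$ be the coordinatewise extremes of the accepted points. The box $\theta^{k+1}$ has the corners
$$x_{\min}-\frac{x_{\max}-x_{\min}}{t-1},\qquad x_{\max}+\frac{x_{\max}-x_{\min}}{t-1}.$$
3. Choose $\alpha_{k+1}\ge y_1$ as a measurable function of the observations so far.

As in the formulas of [8], the boxes are not intersected with $D$. We denote by $N_\varepsilon\le\infty$ the index of the first evaluation with a value at least $\alpha^*-\varepsilon n$. For our classes $\alpha^*-M(\theta^0)$ has order $n$, so $\varepsilon$ is a relative accuracy.

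**Definition 1.** Any prescription for Step 3 is a **level rule**. The rule $\alpha_{k+1}=y_r$, where $1\le r\le4t/5$, has **speed** $r$. A rule with

$$\min\{y_{\lceil t/5\rceil},\bar y\}\le\alpha_{k+1}\le\max\{y_{\lfloor4t/5\rfloor},\bar y\}$$

is called **fast** and is assigned the speed $r=t$.

The rule $\alpha_{k+1}=\bar y$ of Chew and Zheng is fast. So is the capped primal-dual rule of [8, Section 6] for $t\ge3$. The program tested in [8] also reuses old points and builds its boxes from a part of the sample. We do not treat these two devices.

**Definition 2.** Let $\kappa\ge1$. The class $\mathcal S_\kappa$ consists of all $f\in C^2(\mathbb R^n)$ with a global maximizer $x^*\in D$ and

$$\sum_j\sup_x|\partial_{ij}f(x)|\le\kappa\quad\text{for every }i. \tag{1}$$

The subclass $\mathcal C_\kappa$ is defined by $-\nabla^2f\succeq I$. The subclass $\mathcal R_\kappa\subset\mathcal S_\kappa$ is defined by

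$$(x_i-x_i^*)^2\le f(x^{[i]})-f(x)\le2(x_i-x_i^*)^2\quad\text{for all }x,i, \tag{2}$$

where $x^{[i]}$ is $x$ with $x_i$ replaced by $x_i^*$.

**Example 1.** The paraboloid $-|x-x^*|^2$ belongs to $\mathcal C_2\cap\mathcal R_2$. Now let $g(y)=y^2(3+\chi(y)\sin\lambda y)/2$, where $0\le\chi\le1$ is smooth, compactly supported and equal to $1$ on $[-2,2]$. Then $-\sum_ig(x_i-x_i^*)$ belongs to $\mathcal R_\kappa$ with $\kappa$ independent of $n$. For any $L$, it has at least $L^n$ local maximizers in $D$ if $\lambda$ is large. Neither subclass requires separability.

### 2.2 Theoretical results

"With high probability" means with probability $1-o(1)$ as $n\to\infty$, where the $o(1)$ depends only on $n,\kappa,\varepsilon$.

**Theorem 1.** *There is $c=c(\kappa)>0$ such that, for $f\in\mathcal C_\kappa$, $0<\varepsilon<1/6$ and every $t\ge2$, the following hold with high probability.*

1. *For every level rule, $N_\varepsilon>n^{3/2}/\log^3n$.*
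2. *For every rule of speed $r$, $N_\varepsilon>\exp\big(c\min\{\sqrt n,\ r+n/t^2\}\big)$.*

The upper bounds concern rules of speed $r$ under the conditions

$$n\ge C,\qquad r\le\sqrt n,\qquad t\le e^{\sqrt n},\qquad \omega:=t\sqrt{r/n}\ge C\log n. \tag{3}$$

**Theorem 2.** *For $\varepsilon>0$ there is $C=C(\kappa,\varepsilon)$ such that, for $f\in\mathcal C_\kappa$ and under (3), $N_\varepsilon\le e^{Cr}t^2\sqrt n$ with high probability.*

**Corollary 3.** *Let $f\in\mathcal C_\kappa$ and $0<\varepsilon<1/6$. With constants depending on $\kappa,\varepsilon$, the following hold with high probability.*

1. *A fast rule has $N_\varepsilon>\exp(cn^{1/3})$ for every $t$. It has $N_\varepsilon\le\exp(Cn^{1/3}\log^{2/3}n)$ for a suitable $t$ of order $n^{1/3}\log^{2/3}n$.*
2. *The rule $\alpha_{k+1}=y_1$ has $N_\varepsilon\le Cn^{3/2}\log^2n$ for a suitable $t$ of order $\sqrt n\log n$.*

**Proof.** Use $t+n/t^2\ge n^{1/3}$ in Theorem 1. In Theorem 2 take the least admissible $t$, for $r=t$ and for $r=1$. ∎

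**Theorem 4.** *There is $C=C(\kappa)$ such that, for $f\in\mathcal R_\kappa$, under (3) and for every $0<\varepsilon\le1/2$,*

$$\Pr\big(N_\varepsilon\le e^{Cr}t^2\sqrt n\,\log(1/\varepsilon)\big)\ge1-C\,\omega^{-1}\log(1/\varepsilon).$$

In particular, let $r=1$ and let $t\le e^{\sqrt n}$ be a large multiple of $\sqrt n\log(n/\varepsilon)$. Then $O(n^{3/2}\log^3(n/\varepsilon))$ evaluations suffice with probability $0.99$.

**Remark 1.** The following informal balance guides the proofs. Let the acceptance probability be $e^{-\Lambda}$ and put $b=\sqrt{\Lambda/n}$. In one iteration the level rises by about $r/(tb)$. The box mean gains about $nb/t$ through selection and, for concave $f$, loses about $n/t^2$ through sampling errors. The box can keep up with the level only if $\Lambda$ is at least of order $r+n/t^2$.

## 3 Upper level sets in a fixed box

### 3.1 Preliminaries

We use four standard tools; see [1] for the first three. $\Phi$ is the standard normal distribution function.

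**(T1) Bounded differences.** If $Y(U)$ changes by at most $C/n$ when one coordinate changes, then $\Pr(|Y-\mathbb EY|\ge x)\le2e^{-cnx^2}$. Integrating the minimum of this bound and $p$ gives, for every event $B$ of probability at most $p\le1$,

$$\mathbb E\big[|Y-\mathbb EY|^j;B\big]\le Cp\Big(\frac{1+\log(1/p)}n\Big)^{j/2},\qquad j=1,2. \tag{4}$$

**(T2) Gaussian isoperimetry.** The $x$-neighbourhood of a set of standard Gaussian measure $\Phi(y)$ has measure at least $\Phi(y+x)$.

**(T3) Efron–Stein inequality.** A function $Z$ of independent variables $X_j$ satisfies $\operatorname{Var}Z\le\sum_j\mathbb E\operatorname{Var}(Z\mid X_l,\ l\ne j)$.

**(T4) Maximal inequalities of Kolmogorov and Bernstein.** A martingale with $L_0=0$ satisfies $\Pr(\max_{k\le m}|L_k|>x)\le\mathbb EL_m^2/x^2$. If its increments $d$ have conditional tails $\Pr(t|d|>y)\le Ce^{-cy}$, this probability is also at most $2\exp(-c'\min\{x^2t^2/m,\ xt\})$.

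**Definition 3.** A box $\theta$ with all $w_i>0$ is **$K$-regular** if

$$|\theta|_\infty\le K,\qquad\sum_iw_i^2|\nabla_iM(\theta)|^2\ge n/K.$$

Throughout Sections 3 and 4, $f\in\mathcal S_\kappa$ and $\theta$ is $K$-regular. Positive constants $c,C$ depend only on $\kappa,K$ and may change from line to line, and $n$ is sufficiently large. Put

$$h(u)=f(z+w\circ u),\qquad P(\alpha)=\Pr(h(U)\ge\alpha),\qquad M=M(\theta).$$

By (1), $|\partial_if(x)|\le\kappa|x-x^*|_\infty$. Hence $|\partial_ih|\le C$ and $\sum_j\sup|\partial_{ij}h|\le C$ on $D$.

We need a vector field which is tangent to the faces of $D$ and along which $h$ typically increases. Define

$$V_j(u)=\frac{w_j}n\,\big(\nabla_jM\cdot(1,u_j)\big)(1-u_j^{2l}),\qquad S=V\cdot\nabla h,\qquad\zeta=-\operatorname{div}V.$$

Then $\bar S:=\mathbb ES=n^{-1}\sum_jw_j^2|\nabla_jM|^2+O(1/l)$. Fix the integer $l=l(\kappa,K)$ so that $\bar S\ge1/(2K)$. We have

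$$|V_j|\le C(1-u_j^2)/n,\qquad|S|+|\zeta|\le C,\qquad|\partial_jS|+|\partial_j\zeta|\le C/n,\qquad\mathbb E\zeta=0. \tag{5}$$

So (T1) applies to $S$, $\zeta$ and $h/n$. In particular $\Pr(S\le\bar S/2)\le e^{-cn}$.

For $x\ge0$, apply the divergence theorem to the Lipschitz field $\min\{x,(h-\alpha)_+\}V$. Since $\nabla h=0$ almost everywhere on each set $[h=y]$, this gives

$$\mathbb E[S;\ \alpha\le h<\alpha+x]=\mathbb E\big[\zeta\min\{x,(h-\alpha)_+\}\big]. \tag{6}$$

We shall often assume

$$P(\alpha)\ge e^{-\Lambda},\qquad1\le\Lambda\le n^{3/4},\qquad b:=\sqrt{\Lambda/n}. \tag{7}$$

### 3.2 The level set measure

**Lemma 5.** *There is $a_0=a_0(\kappa,K)\ge1$ such that the following hold for all $x\ge0$.*

1. *Under (7), $P(\alpha+x)\ge(1-Cbx-e^{-cn})P(\alpha)$.*
2. *If $1\le a\le n^{1/3}$, then $P(M+a\sqrt n)\ge e^{-Ca^2}$.*
3. *If $a\ge a_0$ and $\alpha\ge M+a\sqrt n$, then $P(\alpha+x)\le e^{-cax/\sqrt n}P(\alpha)$.*

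**Proof.** 1. The left side of (6) is at least $\frac12\bar S\,(P(\alpha)-P(\alpha+x))-Ce^{-cn}$. By (4), the right side is at most $CxbP(\alpha)$. Divide by $P(\alpha)\ge\exp(-n^{3/4})$.

2. By (T1) there is $C'$ with $P(M-C'\sqrt n)\ge\frac12\ge P(M+C'\sqrt n)$. Put $L_j=1-\log P(M-C'\sqrt n+j)$. As long as $L_j\le n^{3/4}$, part 1 gives $L_{j+1}\le L_j+C\sqrt{L_j/n}$, hence $\sqrt{L_{j+1}}\le\sqrt{L_j}+C/\sqrt n$. By induction, $L_j\le Ca^2\le n^{3/4}$ for all $j\le\lceil(a+C')\sqrt n\rceil$.

3. Write $U_i=2\Phi(G_i)-1$ with $G$ standard normal. Then $h$ is a $C\sqrt n$-Lipschitz function of $G$. By (T2), $\gamma(\alpha)=-\Phi^{-1}(P(\alpha))$ satisfies
$$\gamma(\alpha+x)\ge\gamma(\alpha)+cx/\sqrt n\quad\text{for all }\alpha.$$
Since $\gamma(M+C'\sqrt n)\ge0$, we get $\gamma(\alpha)\ge ca/2$ if $a\ge2C'$ and $\alpha\ge M+a\sqrt n$. Now use $\Phi(-\gamma-y)\le e^{-\gamma y}\Phi(-\gamma)$ for $\gamma,y\ge0$. ∎

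### 3.3 The distribution of an accepted point

Assume (7). Let $\nu$ be the law of $U$ conditioned on $H=[h\ge\alpha]$, and put

$$\beta=1-P(\alpha+1)/P(\alpha).$$

By Lemma 5, $0\le\beta\le Cb$.

**Proposition 6.**

1. *The one- and two-dimensional marginals of $\nu$ have densities $1+O(b)$ with respect to the uniform distribution.*
2. *Let $\psi\in C^1[-1,1]$ satisfy $\psi(\pm1)=0$, $|\psi|+(1-u^2)|\psi'|\le7$ and $|\psi'|\le e^{\sqrt n}$. Then, for every $i$,*
$$\mathbb E_\nu\psi'(U_i)=-\beta\,\mathbb E[\psi(U_i)\partial_ih(U)]+O(b^2\log n).$$

**Proof.** Write $P=P(\alpha)$.

1. Changing two coordinates changes $h$ by at most some $C'\ge1$. So the conditional probability of $H$, given one or two coordinates, lies between $P(\alpha+C')$ and $P(\alpha-C')$. Both numbers are $(1+O(b))P$, by Lemma 5.1 at the levels $\alpha$ and $\alpha-C'$. This proves part 1.

It also shows that the shell $B=[\,|h-\alpha|\le C']$ has probability at most $CbP$. Hence (4) gives

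$$\mathbb E\big[|\zeta|+|S-\bar S|;\ B\big]\le CPb^2\log n. \tag{8}$$

2. Put $\varphi(u)=\psi(u_i)\partial_ih(u)$. Let $\chi$ be smooth, equal to $0$ on $(-\infty,\frac14]$ and to $1$ on $[\frac12,\infty)$. With the $i$-th unit vector $e_i$, consider the $C^1$ field

$$W=\chi(S/\bar S)\big(\psi(u_i)e_i-\varphi V/S\big).$$

It is tangent to the faces of $D$, and $W\cdot\nabla h=0$. Therefore $\mathbb E[\vartheta(h)\operatorname{div}W]=0$ for every smooth $\vartheta$. Letting $\vartheta$ decrease to the indicator of $[\alpha,\infty)$ gives $\mathbb E_\nu\operatorname{div}W=0$.

The set $[S\le\bar S/2]$ contributes at most $C\exp(\sqrt n+\Lambda-cn)$ to this expectation. By (5) and the assumption on $\psi$, both $V\cdot\nabla\varphi$ and $V\cdot\nabla S$ are $O(1/n)$. So on the complementary set

$$\operatorname{div}W=\psi'(u_i)+\varphi\zeta/S+O(1/n).$$

By (4) and the Cauchy–Schwarz inequality, $\mathbb E_\nu|\zeta||S-\bar S|\le Cb^2$. Consequently

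$$\mathbb E_\nu\psi'(U_i)=-\mathbb E_\nu[\varphi\zeta]/\bar S+O(b^2). \tag{9}$$

Next we separate $\varphi$ from $\Psi=\zeta\mathbf 1_H$. Let $U^{(j)}$ be $U$ with coordinate $j$ resampled, and let $o_j$ be the largest oscillation of $\varphi$ in that coordinate. Then $\sum_jo_j\le C$. Expand $\varphi$ and $\Psi$ into martingale differences by revealing the coordinates in turn. The $j$-th difference of $\varphi$ is bounded by $o_j$. That of $\Psi$ has $L^1$-norm at most

$$\mathbb E|\Psi(U)-\Psi(U^{(j)})|\le\mathbb E[|\zeta|;B]+CP/n\le CPb^2\log n.$$

Thus $|\operatorname{Cov}(\varphi,\Psi)|\le CPb^2\log n$, which means

$$\mathbb E_\nu[\varphi\zeta]=\mathbb E\varphi\cdot\mathbb E_\nu\zeta+O(b^2\log n).$$

Finally, (6) with $x=1$ and (8) give $\mathbb E_\nu\zeta=\bar S\beta+O(b^2\log n)$. Insert both relations into (9). ∎

## 4 Properties of one iteration

Assume (7) and $2\le t\le e^{\sqrt n}$. One iteration takes $(\theta,\alpha)$ to $(\theta+\Delta,\alpha')$. In normalized coordinates the accepted points are independent with law $\nu$. If $u_i^+,u_i^-$ are the largest and smallest of their $i$-th coordinates, then $\Delta_i=(\Delta z_i,\Delta w_i)$ is given by

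$$\Delta z_i=w_i\frac{u_i^++u_i^-}2,\qquad\Delta w_i=w_i\Big(\frac{t+1}{t-1}\cdot\frac{u_i^+-u_i^-}2-1\Big). \tag{10}$$

In particular $|\Delta_i|_\infty\le2K$.

**Proposition 7.**

1. *$\Pr(t|\Delta_i|>x)\le Ce^{-cx}$ and $\mathbb E(\Delta w_i)^2\ge cw_i^2/t^2$.*
2. *$\mathbb E\Delta_i=\dfrac{2\beta}t\,w_i^2\nabla_iM+O\Big(\dfrac b{t^2}+\dfrac{b^2\log n}t\Big)$. In particular $|\mathbb E\Delta_i|\le Cb/t$.*
3. *If the functions $F_i$ are $1$-Lipschitz on $[-2K,2K]^2$, then*
$$\operatorname{Var}\sum_iF_i(\Delta_i)\le C\big(n/t^2+n^2b/t^3\big).$$

**Proof.** 1. The marginal densities lie between $\frac12$ and $2$. Hence $\Pr(1-u_i^+>x)\le e^{-tx/4}$, and likewise for $1+u_i^-$. This gives the tail bound.

The two end intervals of $[-1,1]$ of length $1/(2t)$ each have marginal mass between $1/(8t)$ and $1/(2t)$. Both contain a sample point with probability at least $t(t-1)(8t)^{-2}(1-1/t)^{t-2}\ge c$. In that case $\Delta w_i\ge w_i/t$.

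2. Let $G$ be the distribution function of $U_i$ under $\nu$, and let $G_0(u)=(1+u)/2$. Then $|G-G_0|\le Cb(1-G_0)$, and Taylor's formula gives

$$\big|G^t-G_0^t-tG_0^{t-1}(G-G_0)\big|\le Ct^2b^2(1-G_0)^2\big(\tfrac{1+G_0}2\big)^{t-2}.$$

The integral of the right side is $O(b^2/t)$. Integrating the linear term by parts, we obtain

$$\mathbb Eu_i^+=1-\int_{-1}^1G^t\,du=\frac{t-1}{t+1}+\frac2{t+1}\mathbb E_\nu\psi'(U_i)+O(b^2/t),$$

where $\psi(u)=2G_0(u)^{t+1}-(1+u)$. This $\psi$ satisfies the assumptions of Proposition 6.2, and $\mathbb E\,G_0(U_i)^{t+1}=1/(t+2)$. Together with the reflected calculation, this yields

$$\mathbb Eu_i^\pm=\pm\frac{t-1}{t+1}+\frac{2\beta}{t+1}\mathbb E[(1\pm U_i)\partial_ih]+O\Big(\frac b{t^2}+\frac{b^2\log n}t\Big).$$

Now use (10) and $\mathbb E[(1,U_i)\partial_ih]=w_i\nabla_iM$.

3. Fix $t-1$ of the accepted points. Let $d_i$ be the length of the part of $[-1,1]$ outside the convex hull of their $i$-th coordinates. As in part 1, $\mathbb Ed_i^j\le C/t^j$ for $j\le4$.

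As a function of the remaining point $u$, the sum is a constant plus $\sum_i\phi_i(u_i)$. Here $\phi_i$ vanishes on the convex hull and $|\phi_i|\le Cd_i$. Proposition 6.1 gives

$$\operatorname{Var}_\nu\phi_i\le Cd_i^3,\qquad|\operatorname{Cov}_\nu(\phi_i,\phi_j)|\le Cb\,d_i^2d_j^2\quad(i\ne j).$$

By (T3), the variance is at most $Ct(n/t^3+n^2b/t^4)$. ∎

**Proposition 8.** *Let the rule have speed $r$. On an extended probability space there are $\xi,\xi'\ge0$, with a law not depending on $(\theta,\alpha)$, such that*

$$\mathbb E\xi\ge cr/t,\qquad\mathbb E\xi^2+\mathbb E\xi'^2\le C(r/t)^2$$

*and, for every $a\ge a_0$,*

$$\alpha+c\,\xi/b\le\alpha'\le\max\{\alpha,M+a\sqrt n\}+C\sqrt n\,\xi'/a.$$

**Proof.** Put $Y(\lambda)=\max\{y:P(y)\ge e^{-\lambda}P(\alpha)\}$. The accepted values can be represented as $Y(\lambda_1),\dots,Y(\lambda_t)$ with independent standard exponential $\lambda_j$. Parts 1 and 3 of Lemma 5 give

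$$\alpha+\frac{(1-e^{-\lambda}-e^{-cn})_+}{Cb}\le Y(\lambda)\le\max\{\alpha,M+a\sqrt n\}+\frac{C\sqrt n\,\lambda}a.$$

Let $\lambda_{(j)}$ be the order statistics. The uniform order statistic $\pi_j=1-e^{-\lambda_{(j)}}$ has mean $j/(t+1)$ and second moment at most $2(j/t)^2$. The variable $\lambda_{(j)}$ is a sum of $j$ independent exponential variables with means $1/t,\dots,1/(t-j+1)$. Hence $\mathbb E\lambda_{(j)}^2\le C(j/t)^2$ for $j\le4t/5$.

For the rule $\alpha'=y_r$, take $\xi=(\pi_r-e^{-cn})_+$ and $\xi'=\lambda_{(r)}$.

For a fast rule, note that $\bar y-\alpha\ge\frac45(y_{\lceil t/5\rceil}-\alpha)$. Take $\xi=(\pi_{\lceil t/5\rceil}-e^{-cn})_+$ and $\xi'=\lambda_{(\lfloor4t/5\rfloor)}+t^{-1}\sum_j\lambda_j$.

In both cases $e^{-cn}$ is negligible against $1/t$. ∎

Below, $P_k,\beta_k,\Delta^k,\xi_k,\xi_k'$ refer to iteration $k$, and $\mathbb E_k$ is expectation given the preceding iterations. After a stopping time, martingales are kept constant and the $\xi_k$ are continued by independent copies. The $\xi_k$ are then independent and identically distributed. Chebyshev's inequality gives

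$$\Pr\Big(\sum_{k=1}^{m-1}\xi_k\ge c\,mr/t\Big)\ge1-C/m. \tag{11}$$

## 5 Lower bounds

Let $f\in\mathcal C_\kappa$. Integration by parts in $U_i$ gives

$$\frac{\partial M}{\partial w_i}=\frac{w_i}2\,\mathbb E[(1-U_i^2)\partial_{ii}f]\in\Big[-\frac{\kappa w_i}3,-\frac{w_i}3\Big]. \tag{12}$$

So every box with $|\theta|_\infty\le9$ and $\sum_iw_i\ge n/2$ is $144$-regular. Averaging the strong concavity inequality for $f$ gives (cf. [6])

$$M(\theta+\Delta)\le M(\theta)+\nabla M(\theta)\cdot\Delta-|\Delta|^2/6. \tag{13}$$

Moreover, $M(\theta^0)\le\alpha^*-\frac12\mathbb E|U-x^*|^2\le\alpha^*-n/6$.

**Proof of Theorem 1.** Let $\eta=\eta(\kappa)\in(0,1)$ be a small constant, fixed below, and take $c=\eta^2/8$ in the theorem. Let $N$ be the asserted bound. In part 2 we may assume $N\ge n$, since otherwise part 1 applies. Put $\Lambda=4\log N$ and $b=\sqrt{\Lambda/n}$. Then $4\log n\le\Lambda\le\sqrt n$ and $b\le n^{-1/4}$.

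*Reduction.* By (T1) there is $C_0$ such that a uniform point $X$ of any box with $|\theta|_\infty\le9$ satisfies

$$\Pr\big(|f(X)-M(\theta)|\ge C_0nb\big)<e^{-\Lambda}. \tag{14}$$

We have $Ne^{-\Lambda}\to0$, $nb=o(n)$ and $\varepsilon<1/6$. It therefore suffices to show that, with high probability, all boxes used in the first $N$ evaluations satisfy

$$|\theta^k|_\infty\le9,\qquad M(\theta^k)\le M(\theta^0)+o(n). \tag{15}$$

This is trivial if $t>N$, so let $t\le N\le e^{\sqrt n}$.

Let $\sigma$ be the first $k$ with $P_k<e^{-\Lambda}$. The probability that one of the first $N$ evaluations is accepted in iteration $\sigma$ is at most $Ne^{-\Lambda}$. Hence we need (15) only for $k\le\min\{\sigma,N/t\}$.

In part 2 we have $\Lambda\le\eta^2\max\{r,n/t^2\}$. The following three cases are therefore exhaustive.

- **Case 1.** $bt\le\eta$.
- **Case 2.** $bt>\eta$, the rule has speed $r$, and $\Lambda\le\eta^2r$.
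- **Case 3.** $bt>\eta$ and $N=n^{3/2}/\log^3n$.

*Common part of Cases 1 and 2.* One iteration multiplies $\max_i(|z_i|+w_i)$ by at most $(t+1)/(t-1)$. Thus $|\theta^k|_\infty\le9$ for $k\le t$.

Let $\tau$ be the minimum of $\sigma$, $t$ and the first $k$ with $\sum_iw_i^k<n/2$. Put

$$Z_k=\nabla M(\theta^k)\cdot\Delta^k-|\Delta^k|^2/6.$$

For $k<\tau$, (13) and Proposition 7 give

$$M(\theta^{k+1})-M(\theta^k)\le Z_k,\qquad\mathbb E_kZ_k\le C_1nb/t-c_1n/t^2.$$

Consequently

$$M(\theta^k)\le M(\theta^0)+k\big(C_1nb/t-c_1n/t^2\big)+L_k\qquad(k\le\tau), \tag{16}$$

where $L$ is a martingale with

$$\mathbb EL_t^2\le v:=C\big(n/t+n^2b/t^2\big)\le Cn^{7/4}.$$

The process $\sum_iw_i^k$ has total drift $O(nb)$ and a martingale part with the same variance bound. By (T4), both martingales stay below $n^{0.9}$ in modulus with high probability. Then $\tau=\min\{\sigma,t\}$, and (15) holds for $k\le\tau$.

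It remains to show that $\sigma\le t$ with high probability. An accepted value in the first iteration is stochastically at least $f(U)$. So by (14), $\alpha_1\ge M(\theta^0)-C_0nb$ except with probability $te^{-\Lambda}$. If $\sigma>t$, then (14) also gives $\alpha_t\le M(\theta^t)+C_0nb$. With (16) we obtain

$$(\alpha_t-\alpha_1)+c_1n/t\le(2C_0+C_1)\,nb+L_t. \tag{17}$$

We show that (17) is improbable.

*Case 1.* Here $t\le\sqrt n$, so $v/(n/t)^2=C(t/n+b)\to0$. Hence $L_t\le c_1n/(2t)$ with high probability. Since $\alpha_t\ge\alpha_1$ and $n/t\ge nb/\eta$, inequality (17) then fails if $c_1/(2\eta)>2C_0+C_1$.

*Case 2.* Here $t\ge r\ge\Lambda\to\infty$, and

$$\frac v{(nb)^2}=C\Big(\frac1{t\Lambda}+\frac1{bt^2}\Big)\le\frac C{\eta t}\to0.$$

Hence $L_t\le nb$ with high probability. By Proposition 8 and (11), outside an event of probability $O(1/t)$, the equality $\tau=t$ implies

$$\alpha_t-\alpha_1\ge c_2r/b=c_2(r/\Lambda)\,nb\ge c_2nb/\eta^2.$$

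So (17) fails if $c_2/\eta^2>2C_0+C_1+1$. The constants $C_0,C_1,c_1,c_2$ do not depend on $\eta$, and we fix $\eta$ to satisfy both requirements.

*Case 3.* Here $b\le\sqrt{6\log n/n}$ and $t>\eta/b$. For $m=\lfloor N/t\rfloor$ this gives

$$mb/t+m/t^2\le CNb^3\le C(\log n)^{-3/2}.$$

Put $\delta=(\log n)^{-1/8}$. Stop at $\min\{\sigma,m\}$, or earlier if $|\theta^k-\theta^0|_\infty>2\delta$. By Proposition 7, each of the $2n$ coordinates has total drift at most $Cmb/t\le\delta$. By (T4), its martingale part exceeds $\delta$ in modulus with probability at most $2\exp(-c(\log n)^{5/4})$. So with high probability $|\theta^k-\theta^0|_\infty\le2\delta$ for all $k\le\min\{\sigma,m\}$. This implies (15). ∎

## 6 The box flow and upper bounds

### 6.1 Approximation by a flow

Proposition 7.2 leads to the system

$$\dot\theta_i=w_i^2\,\nabla_iM(\theta),\qquad i=1,\dots,n. \tag{18}$$

It is the gradient flow of $M$ for the hyperbolic metric $\sum_i(dz_i^2+dw_i^2)/w_i^2$. Integration by parts in $\dot z_i\pm\dot w_i=w_i^2\,\mathbb E[(1\pm U_i)\partial_if]$ shows that each face orthogonal to $e_i$ has the outward velocity

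$$w_i\cdot\big(\text{mean of }f\text{ over the face}-M(\theta)\big). \tag{19}$$

The next theorem does not require concavity.

**Theorem 9.** *For $\kappa,K$ there is $A_1\ge1$, and for all $T,\delta>0$ and $A\ge1$ there is $C=C(\kappa,K,T,\delta,A)$, with the following property.*

*Let $f\in\mathcal S_\kappa$, and let $\theta(s)$, $0\le s\le T$, be a solution of (18) consisting of $K$-regular boxes. Run the iteration of Algorithm 1 with a rule of speed $r$ satisfying (3), starting from $\theta^0=\theta(0)$ and $\alpha_0\le M(\theta^0)+A\sqrt{nr}$. Then there is a stopping time $\tau$ such that, with probability at least $1-C/\omega$,*

$$|\theta^\tau-\theta(T)|_\infty\le\delta,\qquad\alpha_\tau\le M(\theta^\tau)+A_1\sqrt{nr},$$

*and the first $\tau$ iterations use at most $e^{Cr}t^2\sqrt n$ evaluations.*

**Proof.** By (1), the maps $\nabla_iM$ and the field in (18) are bounded and Lipschitz in the maximum norm on bounded sets, uniformly in $n$. Decrease $\delta$ so that all boxes within distance $\delta$ of the trajectory are $2K$-regular. Choose $T'\in[T/2,T)$, depending only on the constants, such that $|\theta(s)-\theta(T)|_\infty\le\delta/2$ on $[T',T]$.

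Put $\rho=\sqrt{nr}$ and $\Gamma_k=\alpha_k-M(\theta^k)$. A constant $A_0=A_0(\kappa,K)\ge a_0$ will be fixed in Step 2. Let $A_1=A_0+3$ and $A_2=A+A_1$. By Lemma 5.2, a $2K$-regular box with $\Gamma_k\le A_2\rho$ satisfies (7) with $\Lambda=C(\kappa,K)A_2^2r$. Thus $b$ has order $\sqrt{r/n}$.

Note that $t\ge\omega$. By enlarging the constant in (3), we can make $1/t$, $1/\omega$ and $b\log n$ as small as needed.

Define $s_0=0$, $s_{k+1}=s_k+2\beta_k/t$ and $m=\lceil C_3t\sqrt{n/r}\,\rceil$, where $C_3\ge1$ will be fixed in Step 3. Then

$$mb/t\le C,\qquad m/t^2\le C/\omega. \tag{20}$$

Let $\tau$ be the first $k$ at which one of the following occurs:

$$\text{(i) }s_k\ge T',\qquad\text{(ii) }|\theta^k-\theta(s_k)|_\infty>\delta/2,\qquad\text{(iii) }\Gamma_k>A_2\rho,\qquad\text{(iv) }k=m.$$

Section 4 applies for $k<\tau$. The time steps are $O(b/t)$, so $s_\tau\le T$. We exclude (ii)–(iv) outside events of probability $O(1/\omega)$.

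*Step 1: the boxes.* Fix a small $\eta>0$. By Proposition 7.1, (T4) and (20), the martingale parts of all coordinates of $\theta^k$ stay below $\eta$ in modulus, except with probability $4ne^{-c\omega}\le1/\omega$.

The errors in Proposition 7.2 add up to $O(1/t+b\log n)$. Replacing the integral form of (18) by its Riemann sum at the times $s_j$ costs $O(b/t)$. Hence $d_k=|\theta^k-\theta(s_k)|_\infty$ satisfies

$$d_k\le2\eta+C\sum_{j<k}(s_{j+1}-s_j)\,d_j\qquad(k\le\tau).$$

Gronwall's lemma gives $d_k\le2\eta e^{CT}\le\delta/2$ for suitable $\eta$. This excludes (ii).

*Step 2: the levels.* In this step $c_0,C_0$ denote constants depending only on $\kappa,K$. Proposition 8 with $a=A_0\sqrt r$ gives

$$\Gamma_{k+1}\le\max\{\Gamma_k,A_0\rho\}+Y_k,\qquad Y_k=\frac{C_0}{A_0}\sqrt{\frac nr}\,\xi_k'-\big(M(\theta^{k+1})-M(\theta^k)\big).$$

The increment of $M$ equals $\nabla M(\theta^k)\cdot\Delta^k+O(|\Delta^k|^2)$. By Proposition 7 and regularity, its conditional mean is at least

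$$\frac{\beta_kn}{Kt}-C\,\frac\rho t\Big(\frac1t+b\log n+\frac1\omega\Big)\ge\frac{\beta_kn}{Kt}-\frac\rho t.$$

Therefore

$$\mathbb E_kY_k\le\Big(\frac{C_0}{A_0}+1\Big)\frac\rho t-\frac{\beta_kn}{Kt}.$$

In particular $\mathbb E_kY_k\le\rho$. If $\Gamma_k\ge A_0\rho$, then Lemma 5.3 gives $\beta_kn\ge c_0A_0\rho$. We fix $A_0$ so large that $\mathbb E_kY_k\le-\rho/t$ in this case.

By Propositions 7 and 8, the conditional variance of $Y_k$ is at most

$$C\Big(\frac{\rho^2}{t^2}+\frac n{t^2}+\frac{n^2b}{t^3}+\frac{n^2}{t^4}\Big)\le\frac{C\rho^2}{t^2}.$$

Here the fourth term bounds $\mathbb E_k|\Delta^k|^4$, and we used $nb/t\le Cr/\omega$ and $n/t^2=r/\omega^2$. By (T4) and (20), the martingale part of $\sum_kY_k$ stays below $\rho$ in modulus with probability $1-O(1/\omega)$.

On this event let $k\le\tau$. If $\Gamma_j<A_0\rho$ for some $j<k$, summation from the last such $j$ gives $\Gamma_k\le(A_0+3)\rho$. Otherwise we sum from $0$. In both cases

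$$\Gamma_k\le\max\{A_1,\ A+1-k/t\}\,\rho. \tag{21}$$

This excludes (iii).

*Step 3: the number of iterations.* Suppose $\tau=m$. We have $\alpha_1\ge\alpha^*-Cn$, since this bound holds for $f$ on the whole first box. By (21), $\alpha_m\le\alpha^*+A_2\rho\le\alpha^*+n$. On the other hand, Proposition 8 and (11) give

$$\alpha_m-\alpha_1\ge c\,\frac{mr}{tb}\ge c'C_3n,$$

except with probability $C/m\le C/\omega$. The constants in these three bounds do not depend on $C_3$. So a large $C_3$ excludes (iv).

*Conclusion.* The stopping is caused by (i), whence $|\theta^\tau-\theta(T)|_\infty\le\delta$. From $T/2\le s_\tau\le C\tau b/t$ we get $\tau/t\ge c/b\ge A+1$. Thus (21) gives $\Gamma_\tau\le A_1\rho$.

At most $mt$ acceptances are needed, and each trial before $\tau$ succeeds with conditional probability at least $e^{-\Lambda}$. By comparison with a binomial variable, $\lceil2mte^\Lambda\rceil\le e^{Cr}t^2\sqrt n$ trials suffice, except with probability $O(1/(mt))$. ∎

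### 6.2 Strongly concave functions

**Proof of Theorem 2.** Start (18) at the box $D$. By (12), the derivative of $w_i^{-2}$ lies in $[2/3,2\kappa/3]$, so

$$(1+2\kappa s/3)^{-1}\le w_i(s)^2\le1.$$

Also $|\dot z_i|\le\kappa(|z|_\infty+2)$. The solution therefore exists for all $s\ge0$. By (12), it is $K$-regular on $[0,T]$ with $K=K(\kappa,T)$.

The function $Q=\alpha^*-M$ has the minimum $0$, attained at $(x^*,0)$. By (13), $|\nabla Q|^2\ge2Q/3$. Hence $\dot Q\le-\frac23Q/(1+2\kappa s/3)$. Since $Q(\theta(0))\le\kappa n$, it follows that

$$Q(\theta(s))\le\kappa n\,(1+2\kappa s/3)^{-1/\kappa}.$$

Choose $T$ with $Q(\theta(T))\le\varepsilon n/4$. Then choose $\delta\le1$ so that $Q\le\varepsilon n/2$ within distance $\delta$ of $\theta(T)$. Both depend only on $\kappa,\varepsilon$.

Apply Theorem 9. By (T1), the first point drawn from $\theta^\tau$ has a value at least $\alpha^*-\varepsilon n$ with probability $1-O(e^{-cn})$. ∎

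### 6.3 Functions with many local maxima

**Proof of Theorem 4.** After translations we may assume $x^*=0$ and $\alpha^*=0$. Call a box *admissible* if its sides are $[-p_i,q_i]$ with $p_i,q_i\ge0$ and $1\le\max\{p_i,q_i\}\le6$. The translated first box is admissible.

Start (18) at an admissible box. Fix $i$, drop this index, and put $R=\max\{p,q\}$ and $d=\min\{p,q\}$. Let $g(y)$ be the mean of $f(x^{[i]})-f(x)$ over the section $x_i=y$ of the current box, and let $\bar g$ be the mean of $g$ over $[-p,q]$. By (2) and (19),

$$y^2\le g(y)\le2y^2,\qquad\dot p=w\,(\bar g-g(-p)),\qquad\dot q=w\,(\bar g-g(q)).$$

As long as $p,q\ge0$, we have $R/2\le w\le R$. The mean of $y^2$ over the side is $(p^2-pq+q^2)/3\in[R^2/4,R^2/3]$, so

$$R^2/4\le\bar g\le2R^2/3.$$

An endpoint at distance $R$ from $0$ therefore has an outward velocity in $[-2R^3,-R^3/6]$. An endpoint at distance at most $R/4$ has an outward velocity of at least $R^3/16$.

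It follows that $0$ stays in the box and that the derivative of $R^{-2}$ lies in $[1/3,4]$ almost everywhere. In particular $R^2\ge1/5$ for $s\le1$. On this time interval, $d/R$ increases at a rate of at least $R^2/16\ge1/80$ whenever $d/R\le1/4$. Hence

$$5^{-1/2}\le R(1)\le3^{1/2},\qquad d(1)\ge R(1)/80>0.005. \tag{22}$$

The velocity bound also gives $w_i^2|\nabla_iM|\ge R^3/(6\sqrt2)$. So the trajectory is $K$-regular on $[0,1]$ with an absolute constant $K$.

Apply Theorem 9 with $T=1$, $\delta=10^{-3}$ and $A=9A_1$. By (22), the resulting box, magnified by the factor $3$, is admissible again. Replace $f$ by $9f(\cdot/3)$ and multiply the level by $9$. This preserves the class $\mathcal R_\kappa$, the form of the iteration and the speed of the rule. The new level exceeds the new box mean by at most $9A_1\sqrt{nr}$. So Theorem 9 applies again, conditionally on the past, with the same constants. The rescaling is only a change of notation, and the algorithm is not restarted.

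The first $J$ of these phases succeed with probability at least $1-CJ/\omega$, at a cost of at most $Je^{Cr}t^2\sqrt n$. In the original scale the box then lies in $\{|x|_\infty\le6\cdot3^{-J}\}$. Applying (2) to the coordinates in turn gives $f(x)\ge-2|x|^2\ge-72\cdot9^{-J}n$ on this box. Take $J=\lceil\log_9(72/\varepsilon)\rceil$ and make one more evaluation. ∎

## 7 Conclusions

In high dimension the cost of Algorithm 1 is governed by the speed at which a box can follow its level. On $\mathcal C_\kappa$, at fixed accuracy $\varepsilon<1/6$, the mean value rule and the primal-dual rule outrun the box. Their cost with the best sample size is $\exp(n^{1/3+o(1)})$. Taking the worst accepted value as the new level changes one line of the algorithm and gives $n^{3/2+o(1)}$, the best exponent among all rules of Definition 1. On $\mathcal R_\kappa$ the same rule approximates the global maximum at a cost polynomial in $n$ and $\log(1/\varepsilon)$, within the range (3).

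These statements are asymptotic in $n$, and the constants have not been optimized. They do not conflict with the gains from acceleration measured in [8] for $n\le5$. The logarithmic gaps remain open, as do clipped boxes, reused points, varying sample sizes and nonsmooth functions.
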